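# Optimal classical shadows for quantum circuits that query an unknown unitary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical shadow of an unknown $d$-dimensional unitary $U$ is a record, collected once, from which experiments chosen later can be predicted. Known query-optimal shadows cover experiments that apply $U$ a single time. Here we determine the cost of predicting, to additive error $\varepsilon$, the output of an arbitrary quantum circuit that makes $q$ queries to $U$, its inverse, its transpose or its conjugate. For every $\varepsilon$ below a universal constant, the optimal number of queries is
$$\Theta\left(\frac{d^2}{(1+\varepsilon\sqrt d)^{1/q}-1}\right),$$
with constants independent of $d$, $q$ and $\varepsilon$. We also determine the dependence on the number of predictions. For fixed $q$ and $\varepsilon$ the cost is $\Theta(d^{2-1/(2q)})$, so one shadow, polynomially cheaper than tomography, serves any $q$-query algorithm. Our protocol uses one layer of parallel forward queries, while the lower bound allows adaptive, inverse and controlled queries. As applications, we obtain near-optimal shadows for circuits of small query depth, the optimal evolution time for predicting controlled Hamiltonian dynamics, and the optimal bit length of a shadow.

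## 1 Introduction

Classical shadows let an experimenter measure an unknown system first and decide afterwards what to predict [HKP20, GPS24]. For an unknown evolution, this means that the device need not be available when the questions are asked. Tomography of a $d$-dimensional unitary $U$ produces such a record with $\Theta(d^2/\varepsilon)$ queries [HKOT23]. The purpose of a shadow is to be cheaper.

Work on classical shadow estimation of unitary channels (CSEU) has concentrated on the quantities $\mathrm{tr}[OU\rho U^\dagger]$ [KTCT23, LLC24, LYZZ25]. He, Li, Scully, Zhou and Yang [HLS+26] showed that $O(d^{3/2}/\varepsilon)$ parallel queries suffice to predict them, and they found the optimal cost for observables of constant Frobenius norm.

These quantities describe experiments in which $U$ acts once. Pulse sequences, echo experiments, phase estimation and algorithms that call $U$ as a subroutine apply it repeatedly. A shadow for one use cannot simply be iterated, because the predictor does not know the state that enters the second use. Li, Yi, Zhou and Zhu [LYZZ25] treat certain nonlinear quantities, including out-of-time-order correlators. For general circuits we know of no earlier bound other than that of tomography. It was therefore unclear how much of the advantage of shadows survives repeated use of $U$.

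We answer this question for every number $q$ of queries. A single formula gives the cost up to universal constants, simultaneously in $d$, $q$, the precision and the number of predictions. At constant precision, the exponent of $d$ runs through $3/2,\ 7/4,\ 11/6,\dots$ as $q$ grows, and $o(d^2)$ queries suffice exactly when $q=o(\log d)$.

For the upper bound, we produce snapshots equal to $U$ plus exactly Gaussian noise, and we run the requested circuit on them. The noise may be far larger than $U$ itself. For the lower bound, we show that two independent samples from the learner's posterior have small overlap, and that every layer of a random circuit shrinks this overlap further. The main tool is an inequality for polynomials of arbitrary degree on the unitary group.

The same methods show that query depth determines the exponent for circuits of polynomial size. They also give tight bounds for predicting Hamiltonian dynamics under controls chosen later, and for the number of bits that a shadow must contain.

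## 2 Optimal classical shadow estimation of oracle circuits

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural. Unless stated otherwise, $c$, $C$ and the constants in asymptotic notation are positive and universal. A tilde hides powers of $\log d$.

A *$q$-query request* $\mathcal C$ specifies a unit vector $|v\rangle\in\mathbb C^d\otimes\mathbb C^{d'}$ with $d'$ arbitrary, unitaries $V_1,\dots,V_q$, an observable $O$ with $\|O\|\le1$, and a type $U_j\in\{U,U^\dagger,U^{\mathsf T},\overline U\}$ for each query. Its value is
$$f_{\mathcal C}(U)=\langle\psi|O|\psi\rangle,\qquad |\psi\rangle=V_q(U_q\otimes I)\cdots V_1(U_1\otimes I)|v\rangle. \tag{1}$$

**Problem 2.1 (Shadow estimation of oracle circuits).** Let $d\ge2$, $q,M\ge1$ and $0<\varepsilon<1$. Using black-box queries to an unknown $U\in\mathsf U(d)$, output classical data $\mathsf{CS}(U)$. A fixed prediction function $\widehat f$ must satisfy, for every $U$ and every list of $q$-query requests $\mathcal C_1,\dots,\mathcal C_M$,
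$$\Pr\Big[\max_{j\le M}\big|\widehat f(\mathsf{CS}(U),\mathcal C_j)-f_{\mathcal C_j}(U)\big|\le\varepsilon\Big]\ge\frac23 .$$

**Remark 2.2.** By purification and padding, (1) covers mixed inputs, intermediate measurements, feedback and circuits with fewer than $q$ queries. In particular it covers the acceptance probability of every such algorithm. If the learner has controlled access to $U$, the requests may have it too: apply our upper bound to $I\oplus U\in\mathsf U(2d)$.

To state the results, put
$$L=\min\{d,\,1+\log M\},\qquad \Lambda=\varepsilon\sqrt{d/L},\qquad \Phi(\Lambda)=\frac{d^2}{(1+\Lambda)^{1/q}-1}.$$

Tomography to error $\varepsilon/(2q)$ solves Problem 2.1 with $O(qd^2/\varepsilon)$ queries, which may be sequential [HKOT23] or parallel [HLY26]. CSEU is the case $q=1$ with observables acting on the queried system. Table 1 compares the bounds.

| | Upper bound | Lower bound |
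|---|---|---|
| Prior work, CSEU | $O(d^{3/2}/\varepsilon)$ [HLS+26] | $\Omega(\min\{d/\varepsilon^2,\ d^{3/2}/\varepsilon\})$ [HLS+26] |
| Prior work, all $q$ | $O(qd^2/\varepsilon)$ [HKOT23, HLY26] | inherited from CSEU |
| **This work, all $q$** | $O(\Phi(\varepsilon\sqrt d))$ | $\Omega(\Phi(\varepsilon\sqrt d))$ |

*Table 1. Query complexity for $M=1$, with no restriction on the Frobenius norm of the observable.*

**Theorem 2.3 (Upper bound).** *Problem 2.1 can be solved with $O(\Phi(\Lambda))$ parallel queries to $U$. The shadow consists of $O(d^2)$ complex numbers.*

**Theorem 2.4 (Lower bound).** *There is a universal $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, every protocol for Problem 2.1 makes $\Omega(\Phi(\Lambda))$ queries. This holds for adaptive protocols with access to $U,U^\dagger,U^{\mathsf T},\overline U$ and their controlled versions. It holds even if the requests use only forward queries, and $U=e^{iH}$ with $\|H\|\le C\log(1+\Lambda)/q$.*

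For $M=1$, the two theorems give three regimes:

| Regime | Optimal number of queries |
|---|---|
| $\varepsilon\sqrt d\ge 2^q$ | $\Theta(d^{2-1/(2q)}\varepsilon^{-1/q})$ |
| $2\le\varepsilon\sqrt d\le 2^q$ | $\Theta\big(qd^2/\log(\varepsilon\sqrt d)\big)$ |
| $\varepsilon\sqrt d\le2$ | $\Theta(qd^{3/2}/\varepsilon)$ |

The last regime has Heisenberg scaling. There, $M$ predictions cost an extra factor $\sqrt L$. In the first regime the factor is only $L^{1/(2q)}$, as long as $\Lambda\ge2^q$. When $\log M\ge d$, the formula becomes $\Theta(qd^2/\varepsilon)$ and tomography is optimal.

The exponent has a counterpart for oracles hiding $N$ bits. There, $q$ quantum queries can be simulated by $O(N^{1-1/(2q)})$ classical ones for fixed $q$, and Forrelation shows that this exponent is optimal [AA18, BGGS22, BS21, SSW23]. That simulator knows the circuit and queries classically. Our learner queries coherently but does not know the circuit.

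## 3 Applications

The results of this section are proved in Appendix D.

### 3.1 Circuits of small query depth

A request has *query depth* $t$ if its queries form $t$ layers, each acting in parallel on distinct registers. Depth one already includes any joint measurement on many copies of the Choi state of $U$.

**Theorem 3.1.** *Let $M=1$, $t\le q$ and $d^{-1/2}\le\varepsilon\le\varepsilon_0$. For $q$-query requests of query depth $t$,*
$$O\big(q^2\,d^{2-1/(2t)}\varepsilon^{-1/t}\big)$$
*parallel queries suffice, and $\Omega(d^{2-1/(2t)}\varepsilon^{-1/t})$ queries are necessary.*

For an $n$-qubit unitary and circuits with $\mathrm{poly}(n)$ queries, the cost is therefore $\widetilde\Theta(d^{2-1/(2t)}\varepsilon^{-1/t})$. An analogous role for depth in the classical simulation of Boolean oracles was conjectured in [GSTW24, Conjecture 1.7].

### 3.2 Predicting controlled Hamiltonian dynamics

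Let $H$ be an unknown $d$-dimensional Hamiltonian with $\|H\|\le1$, and fix a time step $0<\delta\le1$. The learner and the requests both interleave steps $e^{-iH\delta}$ with arbitrary controls on the system and ancillas.

**Corollary 3.2.** *Let $\varepsilon\le\varepsilon_0$, and let $T\ge C\log(1+\Lambda)$ be a multiple of $\delta$. The optimal total evolution time for a shadow that predicts $M$ experiments of duration $T$ is*
$$\Theta\left(\frac{d^2\,T}{\log(1+\Lambda)}\right),$$
*with constants independent of $\delta$.*

Tomography of one step would take time of order $d^2T/\varepsilon$. For $M=1$ and $\varepsilon\le d^{-1/2}$, the shadow saves a factor $\sqrt d$, however long the experiment is.

### 3.3 Shortest classical descriptions of a unitary

The exponent $2-1/(2q)$ persists when queries are free. Suppose that an encoder knows $U$ exactly and shares a random string with the predictor.

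**Theorem 3.3.** *Fix $q$, and let $M=1$ and $C_qd^{-1/2}\le\varepsilon\le\varepsilon_0$. The least number of bits that the encoder must send to meet the guarantee of Problem 2.1 is $\Theta(d^{2-1/(2q)}\varepsilon^{-1/q})$. Here $C_q$ and the implied constants depend only on $q$.*

This is an analogue, for unitaries used inside circuits, of the $\widetilde\Theta(\sqrt d)$-bit descriptions of pure states [Raz99, GS19].

## 4 Technical overview

### 4.1 Establishing the upper bound

**From queries to Gaussian snapshots.** A *Ginibre matrix* is a $d\times d$ matrix of independent, circularly symmetric complex Gaussians of variance $1/d$. Its norm is typically of order one. A Poisson number of Choi states forms a coherent state with a random phase, and heterodyne detection of that state has exactly Gaussian noise.

**Lemma 4.1.** *For every $\sigma>0$, a Poisson number of parallel queries to a unitary $W$, with mean $3d^2/\sigma^2$, suffices to sample*
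$$Y_j=e^{i\phi}W+\sigma G_j,\qquad j=0,1,2.$$
*Here $\phi$ is an unobserved uniform phase, the $G_j$ are Ginibre matrices, and all four are independent.*

The measurement is Hayashi's covariant measurement [Hay98] with a random radius. Related links between covariant measurements and heterodyne detection appear in [Rub26].

**From snapshots to predictions.** Expression (1) contains $2q$ oracle factors. Replace $U,U^{\mathsf T},U^\dagger,\overline U$ in it by $A,A^{\mathsf T},A',A'^{\mathsf T}$, respectively. The result is a polynomial $F(A,A')$, homogeneous of degree $q$ in each argument. For every unitary $W$, expanding the product gives
$$\big|F(W+X,W^\dagger+X')-f_{\mathcal C}(W)\big|\le(1+\|\mathbf X\|)^{2q}-1, \tag{2}$$
where $\mathbf X=(X,X')$ and $\|\mathbf X\|=\max\{\|X\|,\|X'\|\}$.

Our basic estimator is $F(Y_1,Y_2^\dagger)$. Since the two noises are independent, it is unbiased. The same doubling of variables underlies the positive-$P$ representation [DG80]. The next lemma shows that the fluctuations of the estimator are about $\sqrt d$ times smaller than (2) suggests.

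**Lemma 4.2.** *There is a universal $C_0\ge40$ with the following property. Let $P$ be a holomorphic polynomial of degree at most $2d/L$ in a pair of $d\times d$ matrices. Suppose that $|P(\mathbf X)-P(0)|\le B$ whenever $\|\mathbf X\|\le C_0\sigma$. Then, for a pair $\mathbf G$ of independent Ginibre matrices,*
$$\Pr\big[|P(\sigma\mathbf G)-P(0)|>6B\sqrt{L/d}\,\big]\le e^{-4L}.$$

We can thus afford $(1+C_0\sigma)^{2q}\approx1+\Lambda$. This is optimal when it permits $\sigma\gtrsim1$. Otherwise we compute a coarse estimate $V$ of $U$ and take snapshots of $(V^\dagger U)^r$ at constant noise. This amplification comes from [HKOT23]. We undo it inside the estimator by a power series, which preserves the gain of $\sqrt d$. Finally, a symmetry argument of [CDP08] makes all queries parallel. Appendix B contains the proofs.

### 4.2 Establishing the lower bound

Let $D=\lfloor d/2\rfloor$, and let $W\in\mathsf U(D)$ be Haar random. We hide $W$ in a fractional reflection, the type of hard instance used in [HKOT23, HLS+26]. The learner's posterior density for $W$ is then essentially the squared norm of a low-degree polynomial. We show that such densities are spread out.

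**Definition 4.3.** A distribution on $\mathsf U(D)$ is *$h$-subgaussian* if, for every matrix $A$,
$$\mathbf E\,e^{\mathrm{Re}\,\mathrm{tr}(AW)}\le\exp\big(h+100\|A\|_F^2/D\big).$$

**Lemma 4.4.** *Let $D\ge2$, and let $p$ be a vector-valued polynomial of degree at most $m$ in the entries of $W$ and $\overline W$. If $\|p(W)\|^2$ is a probability density with respect to Haar measure, then it is $(m+1)$-subgaussian.*

This resembles the level inequalities on compact groups in [EKLM24]. We need it for all degrees up to $D^2$, and we prove it from the Pieri rule. Counting the dimension of the space of polynomials, as in [HLS+26], would lose a factor $\log(D^2/m)$ here.

Lemma 4.4 bounds the normalized overlap of $W$ with a fixed unitary by about $\sqrt m/D$. The overlap of two independent samples obeys the square of that bound, up to small fluctuations.

**Lemma 4.5.** *Let $W,W'$ be independent and $h$-subgaussian. Put $\tau=\mathrm{tr}(W^\dagger W')/D$ and $\rho=6400h/D^2$. Then $\Pr[|\tau|\ge u]\le4e^{-cD^2u^2}$ for all $u\ge\rho$.*

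Related statements about inner products between large sets in Gaussian space appear in [CR12].

The hard request alternates $W$ with $k$ random unitaries. Two posterior samples then lead to output states with overlap about $\rho^k$. The request measures a Gaussian observable, in which we may have planted a multiple of order $\varepsilon$ of the output projector. A correct predictor detects the planting. The second-moment method [IS03] shows that this requires $\varepsilon^2D(2\rho)^{2k}\gtrsim L$. Appendix C proves these statements and optimizes $k$.

## 5 Discussion and outlook

**Restricted requests.** Our bounds are worst-case over observables. For $q\ge2$, we have not determined how much a bound on the Frobenius norm helps. The optimal dependence on $q$ at fixed depth in Theorem 3.1 is also open.

**Noise and implementation.** Lemma 4.1 uses the purity of the Choi state, so the cost of predicting circuits that query a noisy channel is a separate question. Our protocol also measures many Choi states jointly. We have optimized its queries, but not its gates or its quantum workspace.

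## References

[AA18] S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. *SIAM J. Comput.* 47, 2018.

[BCC+14] D. Berry, A. Childs, R. Cleve, R. Kothari and R. Somma. Exponential improvement in precision for simulating sparse Hamiltonians. *STOC*, 2014.

[BG15] A. Bufetov and V. Gorin. Representations of classical Lie groups and quantized free convolution. *Geom. Funct. Anal.* 25, 2015.

[BGGS22] S. Bravyi, D. Gosset, D. Grier and L. Schaeffer. Classical algorithms for Forrelation. arXiv:2102.06963.

[BS21] N. Bansal and M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. *STOC*, 2021.

[CDP08] G. Chiribella, G. M. D'Ariano and P. Perinotti. Memory effects in quantum channel discrimination. *Phys. Rev. Lett.* 101, 180501, 2008.

[CR12] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.* 41, 2012.

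[DG80] P. Drummond and C. Gardiner. Generalised $P$-representations in quantum optics. *J. Phys. A* 13, 1980.

[EKLM24] D. Ellis, G. Kindler, N. Lifshitz and D. Minzer. Product mixing in compact Lie groups. *STOC*, 2024.

[GPS24] D. Grier, H. Pashayan and L. Schaeffer. Sample-optimal classical shadows for pure states. *Quantum* 8, 1373, 2024.

[GS19] D. Gosset and J. Smolin. A compressed classical description of quantum states. *TQC*, 2019.

[GSTW24] U. Girish, M. Sinha, A. Tal and K. Wu. The power of adaptivity in quantum query algorithms. arXiv:2311.16057.

[GW09] R. Goodman and N. Wallach. *Symmetry, Representations, and Invariants.* Springer, 2009.

[Hay98] M. Hayashi. Asymptotic estimation theory for a finite-dimensional pure state model. *J. Phys. A* 31, 1998.

[HKOT23] J. Haah, R. Kothari, R. O'Donnell and E. Tang. Query-optimal estimation of unitary channels in diamond distance. *FOCS*, 2023.

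[HKP20] H.-Y. Huang, R. Kueng and J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics* 16, 2020.

[HLS+26] E. He, Z. Li, N. Scully, S. Zhou and Y. Yang. Optimal classical shadow estimation of unitary channels at Heisenberg limit. arXiv:2606.13638.

[HLY26] E. He, Z. Li and Y. Yang. Query-optimal unitary channel tomography in diamond distance with parallel access. arXiv:2609.38145.

[IS03] Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

[KTCT23] J. Kunjummen, M. Tran, D. Carney and J. Taylor. Shadow process tomography of quantum channels. *Phys. Rev. A* 107, 042403, 2023.

[LLC24] R. Levy, D. Luo and B. Clark. Classical shadows for quantum process tomography on near-term quantum computers. *Phys. Rev. Research* 6, 013029, 2024.

[LYZZ25] Z. Li, C. Yi, Y. Zhou and H. Zhu. Nearly query-optimal classical shadow estimation of unitary channels. *PRX Quantum* 6, 030366, 2025.

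[MM13] E. Meckes and M. Meckes. Spectral measures of powers of random matrices. *Electron. Commun. Probab.* 18, 2013.

[Pis86] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[Raz99] R. Raz. Exponential separation of quantum and classical communication complexity. *STOC*, 1999.

[Rub26] R. Rubin. Sample complexity of learning fermionic and bosonic Gaussian states with single-copy and entangled measurements. arXiv:2611.13428.

[SSW23] A. Sherstov, A. Storozhenko and P. Wu. An optimal separation of randomized and quantum query complexity. *SIAM J. Comput.* 52, 2023.

[Ver18] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

## A Preliminaries

For a random variable $Z$, write $\|Z\|_p=(\mathbf E|Z|^p)^{1/p}$.

**Fact A.1 (Gaussian estimates [Pis86, Ver18]).** There are universal constants $C_1\ge10$ and $b\ge2$ such that the following hold, where $\mathbf G$ is a pair of independent Ginibre matrices.

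1. $\mathbf E\|\mathbf G\|^p\le C_1^p$ for $0\le p\le8d$.
2. For every polynomial $P$ and $p\ge2$, we have $\|P(\mathbf G)-\mathbf EP(\mathbf G)\|_p\le C_1\sqrt{p/d}\,\big\||\nabla P(\mathbf G)|\big\|_p$. Here $|\nabla P|$ is the norm of the derivative with respect to the Frobenius norm.
3. A standard Gaussian vector in $\mathbb R^{2D}$ has length at most $b\sqrt D/2$, except with probability $e^{-10D}$. The same bound holds for the operator norm of a standard Gaussian element of the space of $D\times D$ Hermitian matrices with inner product $\mathrm{tr}(XY)$.

**Fact A.2 (Haar concentration [MM13]).** If $\varphi:\mathsf U(D)\to\mathbb C$ is $2$-Lipschitz in Frobenius norm, then $\mathbf E\,e^{cD|\varphi-\mathbf E\varphi|^2}\le2$ under Haar measure.

**Fact A.3 (Tomography [HKOT23]).** For $0<\eta<1$, using $O(d^2/\eta)$ queries to $U$ one can output a unitary $V$ such that $\min_\phi\|e^{i\phi}U-V\|\le\eta$ with probability at least $0.99$.

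**Fact A.4 (Representations [GW09]).** The irreducible representations $\pi_\lambda$ of $\mathsf U(D)$ are indexed by nonincreasing $\lambda\in\mathbb Z^D$. With $x_j(\lambda)=\lambda_j+D-j$, their dimensions are $d_\lambda=\prod_{j<k}(x_j-x_k)/(k-j)$. The conjugate of $\pi_\lambda$ has label $\lambda^*=(-\lambda_D,\dots,-\lambda_1)$. The functions $\sqrt{d_\lambda}\,\pi_\lambda(W)_{ab}$ form an orthonormal basis of $L^2(\mathsf U(D))$. The Pieri rule states that $\pi_\lambda(W)\otimes W\cong\bigoplus_j\pi_{\lambda+e_j}(W)$, summed over those $j$ for which $\lambda+e_j$ is nonincreasing.

Finally, $\Phi$ is decreasing, and concavity of $\Lambda\mapsto(1+\Lambda)^{1/q}-1$ gives
$$\Phi(\Lambda)\le a\,\Phi(a\Lambda)\qquad(a\ge1). \tag{3}$$

## B Proof of Theorem 2.3

### B.1 Proof of Lemma 4.1

Put $N=3d^2/\sigma^2$ and draw $n\sim\mathrm{Poisson}(N)$. Use $n$ parallel queries to prepare $n$ copies of the Choi vector $w=W/\sqrt d\in\mathbb C^{d^2}$. Measure them with
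$$\pi^{-d^2}e^{-|z|^2}\frac{(|z\rangle\langle z|)^{\otimes n}}{n!}\,dz,\qquad z\in\mathbb C^{d^2}.$$
By Wick's formula, these operators integrate to the projector onto the symmetric subspace. We have $\sum_n|x|^{2n}/(n!)^2=\mathbf E_\phi\, e^{2\mathrm{Re}(e^{i\phi}x)}$. Hence, after discarding $n$, the outcome has density
$$\pi^{-d^2}e^{-N-|z|^2}\sum_n\frac{N^n|\langle z|w\rangle|^{2n}}{(n!)^2}=\mathbf E_\phi\,\pi^{-d^2}e^{-|z-e^{i\phi}\sqrt Nw|^2}.$$
So the matrix $Y=\sqrt{d/N}\,z$ is distributed as $e^{i\phi}W+\sigma G/\sqrt3$, with $G$ Ginibre.

Draw fresh Ginibre matrices $G'_0,G'_1,G'_2$ with average $G'_{\rm av}$, and set $Y_j=Y+\sigma(G'_j-G'_{\rm av})$. The average is distributed as $G/\sqrt3$ and is independent of the three differences. The $Y_j$ therefore have the stated law. ∎

### B.2 Proof of Lemma 4.2

Take $C_0=4C_1$ and $p=4L$. Write $P-P(0)=\sum_{k\ge1}P_k$, with $P_k$ homogeneous of degree $k$. Since $\mathbf G$ is invariant under multiplication by a phase, $\mathbf EP_k(\sigma\mathbf G)=0$.

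Cauchy's estimate for $z\mapsto P(z\mathbf X)-P(0)$ gives
$$|P_k(\mathbf X)|\le B\big(\|\mathbf X\|/(C_0\sigma)\big)^k .$$
Apply Cauchy's estimate again, to $z\mapsto P_k(\mathbf X+z\boldsymbol\Delta)$ on the circle $|z|=\|\mathbf X\|/\|\boldsymbol\Delta\|$. The derivative in direction $\boldsymbol\Delta$ is then at most $B(2/(C_0\sigma))^k\|\mathbf X\|^{k-1}\|\boldsymbol\Delta\|$. The operator norm is at most the Frobenius norm, so $\mathbf G\mapsto P_k(\sigma\mathbf G)$ has gradient of norm at most $B(2/C_0)^k\|\mathbf G\|^{k-1}$.

As $pk\le8d$, Fact A.1 gives
$$\|P_k(\sigma\mathbf G)\|_p\le B\sqrt{p/d}\,(2C_1/C_0)^k=2B\sqrt{L/d}\;2^{-k}.$$
Sum over $k$ and apply Markov's inequality to the $p$-th power, using $2e<6$. ∎

### B.3 The protocols

If $L=d$, apply Fact A.3 with $\eta=\varepsilon/(2q)$ and predict $f_{\mathcal C}(V)$. On success, every request is answered within $\varepsilon$. The cost is $O(qd^2/\varepsilon)$, and $\Phi(\varepsilon)\ge qd^2/\varepsilon$.

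Assume from now on that $L=1+\log M$, so that $Me^{-4L}\le e^{-4}$. Put
$$B=\Lambda/13,\qquad \ell=\log(1+B).$$
By (3), it suffices to use $O(\Phi(B))$ queries. We abort if the Poisson variable in Lemma 4.1 exceeds $100$ times its mean, which has probability at most $0.01$. We output the real part of each estimator below.

**Short circuits: $q\le\ell$.** Define $\sigma$ by $1+C_0\sigma=e^{\ell/(2q)}$. Apply Lemma 4.1 to $U$ and predict $F(Y_1,Y_2^\dagger)$.

Condition on $\phi$, and consider
$$P(\mathbf X)=F(e^{i\phi}U+X,\ e^{-i\phi}U^\dagger+X').$$
Then $P(0)=f_{\mathcal C}(U)$, and the degree is at most $2q\le2B\le2d/L$. By (2), Lemma 4.2 applies with the bound $B$. Each prediction therefore has error at most $6B\sqrt{L/d}\le\varepsilon$, except with probability $e^{-4L}$. A union bound covers all $M$ requests.

Since $\ell/(2q)\ge1/2$, we have $C_0\sigma\ge e^{\ell/(2q)}/3$. The cost is $O(d^2e^{-\ell/q})=O(\Phi(B))$.

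**Long circuits or high precision: $q>\ell$.** Put $r=\lceil2q/\ell\rceil$, $\sigma=1/(8C_0)$ and $k_0=\lceil d/L\rceil$.

1. Obtain $V$ from Fact A.3 with $\eta=1/(200r)$.
2. Apply Lemma 4.1 to $(V^\dagger U)^r$. Let $\omega$ be the phase of $\mathrm{tr}\,Y_0$.
3. Store $V$, $\overline\omega Y_1$ and $\overline\omega Y_2$.

This costs $O(rd^2)=O(qd^2/\ell)$ queries. That is $O(\Phi(B))$, because $e^{\ell/q}-1\le2\ell/q$.

Given a request, use the binomial series to define
$$\mathcal F(E,E')=F\big(V(I+E)^{1/r},\ (I+E')^{1/r}V^\dagger\big),\qquad \|E\|,\|E'\|<1.$$
Let $\mathcal F_0$ be its Taylor polynomial of degree $k_0$ at the origin. The prediction is $\mathcal F_0(\overline\omega Y_1-I,\ \omega Y_2^\dagger-I)$.

We first bound $\mathcal F_0$. For $\|E\|\le1/2$, comparing binomial coefficients gives
$$\|(I+E)^{1/r}-I\|\le(1-\|E\|)^{-1/r}-1\le2^{1/r}-1 .$$
By (2), $|\mathcal F-\mathcal F(0)|\le2^{2q/r}-1\le B$ on the ball of radius $1/2$. By Cauchy's estimate, the Taylor term of degree $k\ge1$ is at most $B2^{-k}$ on the ball of radius $1/4$. On that ball,
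$$|\mathcal F_0-\mathcal F(0)|\le B,\qquad |\mathcal F_0-\mathcal F|\le B2^{-k_0}\le B\sqrt{L/d}. \tag{4}$$

Next we locate the mean of the stored snapshots. If Step 1 succeeds, $V^\dagger U$ is a phase times $e^{iH}$, with $\|H\|\le1/(100r)$. Thus $Y_j=\omega_0e^{irH}+\sigma G_j$ for some phase $\omega_0$. Except with probability $e^{-9}$ we have $|\mathrm{tr}\,G_0|\le3$, and then $|\mathrm{tr}\,Y_0/d-\omega_0|\le0.02$. It follows that $\overline\omega\omega_0=e^{i\beta}$ with $|\beta|\le0.03$.

Put $E_0=e^{i(\beta I+rH)}-I$. Then $\|E_0\|\le1/8$ and $(I+E_0)^{1/r}=e^{i\beta/r}e^{iH}$. Therefore $\mathcal F(E_0,E_0^\dagger)=f_{\mathcal C}(U)$.

Condition on $V$, $\phi$ and $G_0$. The prediction is distributed as $P(\sigma\mathbf G)$, where
$$P(\mathbf X)=\mathcal F_0(E_0+X,\ E_0^\dagger+X').$$
Its degree is at most $k_0\le2d/L$. Since $C_0\sigma=1/8$, (4) shows that Lemma 4.2 applies with the bound $2B$. Adding the truncation error in (4), the total error is at most $13B\sqrt{L/d}=\varepsilon$, except with probability $e^{-4L}$. The failure probabilities, over all requests, sum to less than $0.05$.

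### B.4 Making the queries parallel

We recall the argument of [CDP08] in the form that we need. Purify a protocol and pad it to exactly $K$ forward queries. Its final vector $\psi(U)$ is a homogeneous polynomial of degree $K$ in $U$.

Draw a Haar random $Z$, run the protocol on $ZU$, and store $Z$. For fixed $Z$, a request about $U=Z^\dagger(ZU)$ is a $q$-query request about $ZU$. The guarantee is therefore unchanged. This protocol amounts to a fixed measurement of the vector $\Psi_U:Z\mapsto\psi(ZU)$, which lies in a vector-valued $L^2$ space over $\mathsf U(d)$.

Right translation by $U'$ is unitary and sends $\Psi_U$ to $\Psi_{U'U}$. The vectors $\Psi_U$ thus span a finite-dimensional representation whose matrix coefficients are homogeneous polynomials of degree $K$. Each of its irreducible components occurs in $(\mathbb C^d)^{\otimes K}$. Hence there is an isometry $J$ on this span such that
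$$J\Psi_U=(U^{\otimes K}\otimes I)\,J\Psi_I .$$
Prepare $J\Psi_I$, make $K$ parallel queries, undo $J$ and measure. The output distribution is the same as before.

On bounded sets, our estimators are Lipschitz in the stored matrices, uniformly in the request. After running the protocol with $\varepsilon/2$, the data may therefore be rounded to finite precision. This proves Theorem 2.3. ∎

## C Proof of Theorem 2.4

### C.1 Low-degree densities are subgaussian

Write $|\lambda|_1=\sum_j|\lambda_j|$. The weights in the next lemma are those of the Perelomov–Popov measure; see [BG15].

**Lemma C.1.** *Let $D\ge2$ and $|\mu|_1\le m$. Put $x_j=x_j(\mu)$ and $w_j=d_{\mu-e_j}/d_\mu$, with $w_j=0$ if $\mu-e_j$ is not nonincreasing. Then*
$$\sum_{j:\ x_j\ge D/2}w_j\le\frac{50m}{D}.$$

*Proof.* The dimension formula gives $w_j=\prod_{k\ne j}(x_j-x_k-1)/(x_j-x_k)$, including when $w_j=0$. Comparing residues,
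$$\Gamma_\mu(z):=\prod_k\frac{z-x_k-1}{z-x_k}=1-\sum_j\frac{w_j}{z-x_j}.$$
Expansion at infinity gives $\sum_jw_j=D$, which proves the lemma when $m\ge D^2$.

Assume $m<D^2$. Evaluating at $z=iD$ gives
$$\sum_jw_j\frac{x_j^2}{D^2+x_j^2}=D\big(1-\mathrm{Im}\,\Gamma_\mu(iD)\big). \tag{5}$$
For $\mu=0$ the product telescopes, and $\Gamma_0(iD)=1+i$. Increasing $x_k$ by one multiplies the product by $1-(z-x_k-1)^{-2}$. At $z=iD$, this factor and its inverse are both within $2/D^2$ of $1$. We reach $\mu$ from $0$ in at most $m$ unit steps, so
$$|\Gamma_\mu(iD)-(1+i)|\le\sqrt2\,\big(e^{2m/D^2}-1\big)\le10m/D^2 .$$
Thus (5) is at most $10m/D$. All its terms are nonnegative, and $x^2/(D^2+x^2)\ge1/5$ for $x\ge D/2$. ∎

Let $\mathcal P_m$ be the span of the matrix coefficients of all $\pi_\lambda$ with $|\lambda|_1\le m$. By the Pieri rule and its conjugate, $\mathcal P_m$ contains every polynomial of degree at most $m$ in $W$ and $\overline W$. Norms of functions below are $L^2$ norms under Haar measure.

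**Lemma C.2.** *Let $\chi(W)=\mathrm{tr}(AW)$ and $p\in\mathcal P_m$. Then $\chi p\in\mathcal P_{m+1}$, and*
$$\|\chi p\|_2^2\le\frac{200(m+1)}{D}\,\|A\|_F^2\,\|p\|_2^2 .$$

*Proof.* Let $\Pi_\lambda$ project onto the coefficients of $\pi_\lambda$. Write $p_\lambda=\Pi_\lambda p=\sqrt{d_\lambda}\,\mathrm{tr}(P_\lambda\pi_\lambda)$, so that $\|p_\lambda\|_2=\|P_\lambda\|_F$. Call $(\lambda,\mu)$ an *edge* if $\mu=\lambda+e_j$ for some $j$.

For fixed $\lambda$, the Pieri rule gives isometries $J_\mu$ with orthogonal ranges, one for each edge, such that
$$\chi p_\lambda=\sqrt{d_\lambda}\sum_\mu\mathrm{tr}\big(J_\mu^\dagger(P_\lambda\otimes A)J_\mu\,\pi_\mu\big).$$
This shows that $\chi p\in\mathcal P_{m+1}$, and that
$$\sum_\mu\frac{d_\mu}{d_\lambda}\|\Pi_\mu(\chi p_\lambda)\|_2^2=\sum_\mu\|J_\mu^\dagger(P_\lambda\otimes A)J_\mu\|_F^2\le\|A\|_F^2\|p_\lambda\|_2^2. \tag{6}$$
Take $g\in\mathcal P_{m+1}$ and put $g_\mu=\Pi_\mu g$. Applying (6) to $\overline{g_\mu}$ gives
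$$\sum_\lambda\frac{d_\lambda}{d_\mu}\|\Pi_\lambda(\overline\chi g_\mu)\|_2^2\le\|A\|_F^2\|g_\mu\|_2^2. \tag{7}$$

The inner product $\langle g,\chi p\rangle$ is the sum of $\langle g_\mu,\chi p_\lambda\rangle$ over edges. Call an edge $\mu=\lambda+e_j$ *high* if $x_j(\mu)\ge D/2$. By Cauchy–Schwarz, (6) and Lemma C.1, the high edges contribute at most
$$\Big(\sum_{\rm high}\frac{d_\lambda}{d_\mu}\|g_\mu\|_2^2\Big)^{1/2}\|A\|_F\|p\|_2\le\sqrt{\frac{50(m+1)}D}\,\|g\|_2\|A\|_F\|p\|_2 .$$

For every other edge, put $j^*=D+1-j$. Then $\mu^*=\lambda^*-e_{j^*}$ and $x_{j^*}(\lambda^*)=D-x_j(\mu)>D/2$. Use $\langle g_\mu,\chi p_\lambda\rangle=\langle\overline\chi g_\mu,p_\lambda\rangle$, then (7), and then Lemma C.1 for $\lambda^*$. These edges contribute at most
$$\Big(\sum_{\rm not\ high}\frac{d_\mu}{d_\lambda}\|p_\lambda\|_2^2\Big)^{1/2}\|A\|_F\|g\|_2\le\sqrt{\frac{50m}D}\,\|p\|_2\|A\|_F\|g\|_2 .$$
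Add the two bounds and take $g=\chi p$. ∎

*Proof of Lemma 4.4.* Assume $A\neq0$. Apply Lemma C.2 $k$ times to each component of $p$. Under the density $\|p(W)\|^2$, this gives
$$\mathbf E|\chi|^{2k}\le\big(200\|A\|_F^2/D\big)^k(m+1)\cdots(m+k).$$
Therefore
$$\mathbf E\exp\Big(\frac{D|\chi|^2}{400\|A\|_F^2}\Big)\le\sum_{k\ge0}\binom{m+k}{k}2^{-k}=2^{m+1}.$$
To finish, use $\mathrm{Re}\,\chi\le D|\chi|^2/(400\|A\|_F^2)+100\|A\|_F^2/D$. ∎

### C.2 Proof of Lemma 4.5

Fix $\omega\in\{\pm1,\pm i\}$. View $X=W$ and $X'=\omega W'$ as vectors in $\mathbb R^{2D^2}$, so that $\langle X,X'\rangle=D\,\mathrm{Re}(\omega\tau)$. With $v=200/D$, both vectors satisfy $\mathbf Ee^{\langle a,X\rangle}\le e^{h+v|a|^2/2}$ for all $a$.

Let $S$ and $S'$ be sums of $n$ independent copies of $X$ and $X'$, respectively. Put $s=1/(2nv)$. We apply Jensen's inequality twice, as in the standard count of complete bipartite subgraphs:
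$$\mathbf Ee^{s\langle S,S'\rangle}\ge\big(\mathbf Ee^{s\langle S,X'\rangle}\big)^n\ge\big(\mathbf Ee^{s\langle X,X'\rangle}\big)^{n^2}.$$
On the other hand, let $g$ be a standard Gaussian vector in $\mathbb R^{2D^2}$. Then
$$\begin{aligned}\mathbf Ee^{s\langle S,S'\rangle}&\le e^{nh}\,\mathbf Ee^{nvs^2|S|^2/2}=e^{nh}\,\mathbf Ee^{s\sqrt{nv}\langle g,S\rangle}\\&\le e^{2nh}\,\mathbf Ee^{|g|^2/8}=e^{2nh}(4/3)^{D^2}.\end{aligned}$$
Markov's inequality now gives
$$\log\Pr[\mathrm{Re}(\omega\tau)\ge u]\le\frac{2h}n+\frac{D^2}{n^2}-\frac{D^2u}{400n}.$$
For $\rho/2\le u\le1$, choose $n=\lceil1600/u\rceil$. The right side is at most $-D^2u/(800n)\le-cD^2u^2$. Finally, $|\tau|\le 1$ always, and $|\tau|\ge u$ implies $\mathrm{Re}(\omega\tau)\ge u/2$ for one of the four phases. ∎

### C.3 From queries to low-degree densities

Split $\mathbb C^d$ into two blocks of dimension $D$, and one further coordinate if $d$ is odd. For Haar random $W$, define
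$$R_W=\begin{pmatrix}0&W^\dagger\\W&0\end{pmatrix},\qquad U_W=e^{i\theta R_W},$$
where $R_W$ vanishes on the further coordinate.

Say that a classical record $y$ of $W$ has *level $h$* if the following holds. The law of $(W,y)$ is within $L^1$ distance $0.002$ of a *surrogate law*, under which $W$ given $y$ is always $h$-subgaussian. By *replicas* $W,W'$ we mean the result of drawing $y$ from the surrogate law and then drawing two independent samples given $y$.

The next proof truncates a product of fractional queries, in the spirit of [BCC+14].

**Lemma C.3.** *The output of a $K$-query protocol run on $U_W$ has level $h=6K\theta+14$.*

*Proof.* Purify the protocol, obtaining a final vector $\psi(W)$ and a measurement $\{E_y\}$. Every allowed query, including a coherent choice among the types, has the form $e^{i\theta X}$. Here $\|X\|\le1$, and $X$ is linear in $(W,\overline W)$.

Expand $\psi(W)$ in powers of $\theta$. The term of order $k$ has degree $k$ and norm at most $(K\theta)^k/k!$. This is at most $2^{-k}$ when $k\ge2eK\theta$. Truncation at $m=\lceil2eK\theta\rceil+12$ therefore causes error at most $2^{-12}$. Normalize the truncation in $L^2$ to obtain a polynomial $p$ with $\|p-\psi\|_2\le2^{-11}$.

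The laws $\|E_y^{1/2}\psi(W)\|^2dW$ and $\|E_y^{1/2}p(W)\|^2dW$ are within $L^1$ distance $2^{-10}$. Under the second, every conditional law of $W$ is $(m+1)$-subgaussian by Lemma 4.4. ∎

### C.4 Planting a signal in the request

A *Gaussian family of scale $\gamma$* consists of a circuit chosen by a random seed, and an observable $O(g)$ that depends linearly on a vector $g$ in a Euclidean space. For each seed we require two properties.

1. The value on $U_W$ is $\gamma\langle g,u_W\rangle$, where $u_W$ is a unit vector depending on $W$ and the seed.
2. We have $\|O(g)\|\le|g|/(2\sqrt D)$ for all $g$. For standard Gaussian $g$, we have $\|O(g)\|\le1/2$ except with probability $e^{-10D}$.

**Lemma C.4.** *Let $L=1+\log M$ and $a=5\varepsilon/\gamma$, and assume $20\sqrt L\le a\le\sqrt D$. Suppose that a record of level $h$ meets the guarantee of Problem 2.1 for the requests in the family with $\|O(g)\|\le1$. Then*
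$$\log\mathbf E\exp\big(a^2\langle u_W,u_{W'}\rangle\big)\ge L/20,$$
*where the expectation is over the replicas and one common, independent seed.*

*Proof.* In the *null* experiment, draw $M$ requests with independent seeds and independent standard Gaussian vectors. In the *planted* experiment, additionally replace $g$ by $g+au_W$ in one uniformly chosen request.

Before planting, all requests satisfy $|\langle g,u_W\rangle|\le a/5$ and $\|O(g)\|\le1/2$, except with probability
$$M\big(2e^{-a^2/50}+e^{-10D}\big)<0.001.$$
On this event, all observables have norm at most one in both experiments. All null values are at most $\varepsilon$, and the planted value is at least $4\varepsilon$.

Consider the test that accepts when all observables have norm at most one and some prediction exceeds $2\varepsilon$. Its acceptance probabilities in the two experiments differ by at least $1/3-0.002$. Under the surrogate law they still differ by at least $0.32$.

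Given $W$, the likelihood ratio of the planted list to the null list is
$$\mathcal L_W=\frac1M\sum_{j=1}^M\exp\big(a\langle g_j,u_{W,j}\rangle-a^2/2\big),$$
where $u_{W,j}$ is the unit vector of the $j$-th seed. The test sees only $y$ and the list. By Cauchy–Schwarz, with the list drawn from the null law,
$$0.32^2\le\mathbf E\Big[\big(\mathbf E[\mathcal L_W-1\mid y,\text{list}]\big)^2\Big]=\mathbf E(\mathcal L_W-1)(\mathcal L_{W'}-1).$$
Given the replicas, different requests are independent and each exponential has mean one. The right side thus equals $\big(\mathbf Ee^{a^2\langle u_W,u_{W'}\rangle}-1\big)/M$. To conclude, note that $\log(1+0.1M)\ge0.1\log(1+M)\ge L/20$. ∎

### C.5 Decay of overlaps along a random circuit

Let $V_1,\dots,V_k$ be independent Haar unitaries in $\mathsf U(D)$. Define
$$\psi_j(W)=WV_j\cdots WV_1e_1,\qquad z_j=\langle\psi_j(W)|\psi_j(W')\rangle,\qquad z_0=1.$$

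**Lemma C.5.** *There are universal $s_0,C_2>0$ such that the following holds. For replicas of a record of level $h$, all $k\ge1$ and all $0\le s\le s_0$,*
$$\log\mathbf Ee^{sD|z_k|^2}\le C_2s+sD(2\rho)^{2k},\qquad\rho=6400h/D^2 .$$

*Proof.* First fix $W$ and $W'$. Given $V_1,\dots,V_{j-1}$, the variable $z_j$ is a $2$-Lipschitz function of $V_j$ with mean $\tau z_{j-1}$. Also,
$$|z_j|^2\le2|\tau|^2|z_{j-1}|^2+2|z_j-\tau z_{j-1}|^2 .$$
For small $s_0$, Fact A.2 and Jensen's inequality therefore give
$$\mathbf E_{V_j}e^{sD|z_j|^2}\le\exp\big(Cs+2|\tau|^2sD|z_{j-1}|^2\big).$$
If $|\tau|\le1/2$, iterate this bound. The parameter $s$ at least halves at each step, so the terms $Cs$ sum to at most $2Cs$. If $|\tau|>1/2$, use $|z_k|\le1$. In both cases,
$$\mathbf E_{V_1,\dots,V_k}e^{sD|z_k|^2}\le\exp\big(2Cs+sD\min\{1,(2|\tau|)^{2k}\}\big).$$

Now put $\zeta=D^2|\tau|^2\,\mathbf 1[|\tau|>\rho]$. The minimum above is at most $(2\rho)^{2k}+4\zeta/D^2$. Lemma 4.5, applied for each $y$, gives $\Pr[\zeta\ge x]\le4e^{-cx}$ for all $x>0$. Hence $\mathbf Ee^{c\zeta/2}\le5$, and Jensen's inequality gives $\mathbf Ee^{4s\zeta/D}\le e^{Cs}$ for small $s_0$. ∎

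### C.6 Putting the pieces together

We choose $\varepsilon_0$ and a constant $c_*$ sufficiently small, and then a constant $d_0$ sufficiently large. Let $K$ be the number of queries of a correct protocol.

**Small dimension.** Suppose $d<d_0$. Let $\theta=\arcsin(3\varepsilon)/q$, and consider $U=I$ and $U=e^{i\theta|1\rangle\langle1|}$. The request that measures the Pauli operator $\sigma_y$ on $U^q(|0\rangle+|1\rangle)/\sqrt2$ has values $0$ and $3\varepsilon$. The protocol therefore distinguishes these unitaries with probability $2/3$. Its two final vectors differ by at most $K\theta$, so $K\theta\ge1/3$ and $K=\Omega(q/\varepsilon)$. Since $\Lambda\ge\varepsilon$, we have $\Phi(\Lambda)=O(q/\varepsilon)$ and $\theta=O(\log(1+\Lambda)/q)$.

**Reduction.** Now suppose $d\ge d_0$. If $1+\log M>c_*D$, decrease $M$ to $\lfloor e^{c_*D-1}\rfloor$. This makes the problem easier and decreases $L$ by at most a constant factor. We may thus assume $L=1+\log M\le c_*D$. Put
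$$\Lambda_*=\frac b4\,\varepsilon\sqrt{D/L},\qquad\ell=\log(1+\Lambda_*).$$
Then $\Lambda_*\le C\Lambda$ for the original $\Lambda$. By (3), it suffices to prove $K=\Omega(\Phi(\Lambda_*))$ using instances with $\theta=O(\ell/q)$. Note that $\Phi(\Lambda_*)\le qd^2/\ell$.

**Moderate precision: $\Lambda_*\ge1$.** Take positive integers $k,r$ with $kr\le q$, and let $\theta=\pi/(2r)$. Then $U_W^r$ maps $(x,0)$ to $(0,iWx)$.

The request starts in $(e_1,0)$. For $j=1,\dots,k$, it applies $V_j$ to the first block, makes $r$ queries, and swaps the blocks. The output is $(\psi_k(W),0)$ up to a phase. For a Hermitian matrix $g$, the request measures $g/(b\sqrt D)$ on the first block. By Fact A.1 this is a Gaussian family, with
$$u_W=|\psi_k(W)\rangle\langle\psi_k(W)|,\qquad\gamma=\frac1{b\sqrt D},\qquad a=5b\varepsilon\sqrt D=20\sqrt L\,\Lambda_* .$$
Here $\langle u_W,u_{W'}\rangle=|z_k|^2$. Put $s=a^2/D=25b^2\varepsilon^2$. For small $\varepsilon_0$ we have $s\le\min\{1,s_0\}$ and $C_2s\le1/40$. Lemmas C.4 and C.5 give
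$$L/40\le400L\,\Lambda_*^2\,(2\rho)^{2k}.$$
Thus any record of level $h$ that answers these requests satisfies
$$h\ge cD^2\Lambda_*^{-1/k}, \tag{8}$$
with $c$ independent of $k$. Since $\Lambda_*\le\sqrt D$, the right side is at least $cD^{3/2}$, which exceeds $28$ for large $d_0$. Lemma C.3 then yields
$$K=\Omega\big(r\,d^2e^{-\ell/k}\big).$$

If $q\le\ell$, take $k=q$ and $r=1$. Since $e^{\ell/q}-1\ge e^{\ell/q}/2$, we obtain $K=\Omega(\Phi(\Lambda_*))$.

If $q>\ell$, take $k=\lceil\ell\rceil$ and $r=\lfloor q/k\rfloor$. Since $\ell\ge\log2$, we have $k\le2\ell$ and $r\ge q/(4\ell)$. We obtain $K=\Omega(qd^2/\ell)$, as required. In both cases $\theta\le2\pi\ell/q$.

**High precision: $\Lambda_*<1$.** Choose $\alpha\in(0,\pi/4)$ with $\sin2\alpha=\Lambda_*$, and let $\theta=\alpha/q$. Then $\theta\le\Lambda_*/q\le2\ell/q$.

Put $x=V_1e_1$. The request applies $U_W^q$ to $(x,0)$, which gives $(\cos\alpha\;x,\ i\sin\alpha\;Wx)$. For $g\in\mathbb C^D\cong\mathbb R^{2D}$, it measures
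$$O(g)=\frac1{b\sqrt D}\begin{pmatrix}0&-i\,xg^\dagger\\ i\,gx^\dagger&0\end{pmatrix}.$$
The value is $\sin(2\alpha)\,\mathrm{Re}\langle Wx|g\rangle/(b\sqrt D)$. This is a Gaussian family with $u_W=Wx$ and $a=20\sqrt L$, and $\langle u_W,u_{W'}\rangle=\mathrm{Re}\,z_1$.

Let $\eta=1/32000$ and $s=a^2/(\eta D)$. For small $c_*$ we have $a\le\sqrt D$, $s\le s_0$ and $C_2s\le1/80$. Since $\mathrm{Re}\,z_1\le\eta+|z_1|^2/\eta$, Lemmas C.4 and C.5 give
$$\frac L{20}\le\frac L{80}+\frac1{80}+\frac{400L}{\eta}(2\rho)^2 .$$
So $\rho\ge c$, that is, $h=\Omega(D^2)$. For large $d_0$, Lemma C.3 gives $K=\Omega(D^2/\theta)=\Omega(qd^2/\ell)$. This proves Theorem 2.4. ∎

## D Proofs of the applications

### D.1 Proof of Theorem 3.1

Every $t$-query request has query depth at most $t$. The lower bound therefore follows from Theorem 2.4, since $(1+\Lambda)^{1/t}-1\le2\Lambda^{1/t}$ for $\Lambda\ge1$.

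For the upper bound, apply Lemma 4.1 to $U$ and predict $F(Y_1,Y_2^\dagger)$. Condition on $\phi$. Expanding over the set $J$ of oracle factors that carry noise gives
$$F(Y_1,Y_2^\dagger)-f_{\mathcal C}(U)=\sum_{\emptyset\ne J\subseteq[2q]}\sigma^{|J|}F_J(\mathbf G,\dots,\mathbf G),$$
where $F_J$ is a complex multilinear form with $k=|J|$ arguments. Wick's formula and Cauchy–Schwarz give
$$\mathbf E|F_J(\mathbf G,\dots,\mathbf G)|^2\le k!\;\mathbf E|F_J(\mathbf G_1,\dots,\mathbf G_k)|^2,$$
where the $\mathbf G_j$ are independent copies of $\mathbf G$.

The bra and the ket together have $2t$ layers. One of them contains $j\ge\lceil k/(2t)\rceil$ noise factors. With independent copies, we can therefore write
$$F_J=\langle u|(G_1\otimes\cdots\otimes G_j\otimes I)|w\rangle,$$
where $u$, $w$ and the Ginibre matrices $G_1,\dots,G_j$ are independent. We have $\mathbf E\|u\|^2\le1$ and $\mathbf E\|w\|^2\le1$, because $\mathbf EG^\dagger G=\mathbf EGG^\dagger=I$ and all other factors are contractions.

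The entries of $G_1\otimes\cdots\otimes G_j$ are uncorrelated and have variance $d^{-j}$. Hence
$$\mathbf E|F_J(\mathbf G_1,\dots,\mathbf G_k)|^2=d^{-j}\,\mathbf E\big\|\mathrm{tr}_{\rm rest}|w\rangle\langle u|\big\|_F^2\le d^{-j},$$
where the partial trace is over the remaining registers.

Terms of different degree are orthogonal. By the triangle inequality within each degree, the mean squared error is at most
$$\sum_{k\ge1}\binom{2q}k^2k!\,\sigma^{2k}d^{-\lceil k/(2t)\rceil}\le\sum_{k\ge1}\frac{(2q\sigma)^{2k}}{k!}\,d^{-\lceil k/(2t)\rceil}.$$
Choose $(2q\sigma)^2=(\varepsilon^2d)^{1/(2t)}/20$. Since $\varepsilon^2d\ge1$ and $\varepsilon\le1$, the $k$-th term is at most $\varepsilon^220^{-k}/k!$. The sum is less than $\varepsilon^2/10$, and Chebyshev's inequality applies. Capping the Poisson variable as before, the number of queries is $O(d^2/\sigma^2)=O(q^2d^{2-1/(2t)}\varepsilon^{-1/t})$. ∎

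### D.2 Proof of Corollary 3.2

Take $U=e^{-iH\delta}$ and $q=T/\delta$. Then $q\ge\log(1+\Lambda)$, so
$$\delta\,\Phi(\Lambda)=\Theta\big(d^2T/\log(1+\Lambda)\big).$$
Theorem 2.3 gives the upper bound. The hard instances of Theorem 2.4 have the form $e^{-iH\delta}$ with $\|H\|\le C\log(1+\Lambda)/T\le1$, which gives the lower bound. ∎

### D.3 Proof of Theorem 3.3

For large $C_q$, the short-circuit protocol of Appendix B.3 applies, with $\sigma^2=\Theta(\Lambda^{1/q})$. It suffices for the encoder to convey a sample of $(U+\sigma G_1,\ U+\sigma G_2)$, up to small total variation error.

Let $\lambda$ be the log-likelihood ratio of this law to that of $(\sigma G_1,\sigma G_2)$. Under the first law, $\lambda$ has mean $N=2d^2/\sigma^2$ and variance $2N$. It is therefore at most $\lambda_0=2N+50$ with probability at least $0.99$.

Let the shared randomness list $\lceil10e^{\lambda_0}\rceil$ independent samples of the second law. The encoder accepts each with probability $e^{\lambda-\lambda_0}\mathbf 1[\lambda\le\lambda_0]$ and sends the index of the first accepted sample. The result is within total variation distance $0.02$ of the desired law. The index has $O(N+1)=O(d^2\Lambda^{-1/q})$ bits.

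Conversely, run an $S$-bit encoder on $U_W$ with $\theta=\pi/2$. Let the record consist of the message and the shared string. For each value of the string, call a message *rare* if its probability over Haar random $W$ is below $2^{-S}/1000$. Rare messages have total probability at most $0.001$. Take the surrogate law to be the law conditioned on the message not being rare.

Each remaining posterior has density at most $1000\cdot2^S$. Haar measure is $1$-subgaussian, by Lemma 4.4 with $m=0$. The record therefore has level $S+8$.

For large $C_q$ we have $d\ge d_0$ and $\Lambda_*\ge1$. Inequality (8), with $k=q$ and $r=1$, then gives $S=\Omega(d^2\Lambda^{-1/q})$. ∎
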